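# Parallel Uniform SAT Witness Generation: A Sharp Trade-off between Rounds and Black-Box Solver Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained-random verification needs many random solutions of the same Boolean constraint. The parallel sampler UniGen2 supplies them with at most 40 expected SAT calls per sample, but its samples are correlated and its tolerance is at least 6.84. We determine the asymptotically optimal cost of parallel sampling in the black-box model, where each call conjoins the input formula with a constraint on its $n$ sampling variables and the solver may return any witness. Let $\delta(d)=\sqrt{2d/e}\,e^{-\sqrt{2d}}$. For all sufficiently large $d$, our algorithm FilterGen generates $N$ *exactly uniform and independent* samples in $d$ rounds of parallel calls, reporting failure with probability at most $\delta(d)^2$. It makes $1+(1+o(1))\delta(d)$ expected calls per sample, plus $e^{O(\sqrt d)}n\log(2n)$ calls overall, where $o(1)$ refers to $d\to\infty$. For $N\ll 2^n$, we prove that the overhead $\delta(d)$ is necessary in this model, including its leading constant. FilterGen uses polynomial hash functions instead of XOR constraints, and our results concern numbers of calls, not measured solver time.

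## 1 Introduction

In constrained-random verification (CRV), a design is simulated on inputs drawn from the solutions of a constraint. Nobody knows beforehand which inputs expose a bug, so the ideal source of stimuli gives every solution the same probability and draws each stimulus independently. A verification run consumes many stimuli and has many cores available. The relevant costs are therefore the number of solver calls per sample and the number of calls that must wait for one another.

Chakraborty, Fremont, Meel, Seshia, and Vardi [4] addressed both costs with UniGen2. After one-time preprocessing, independent threads enumerate random cells of the solution space and take several samples from each. This needs at most 40 expected calls per sample. However, the probability of a witness is controlled only up to a factor of about $1+\varepsilon\ge 7.84$, and samples from the same cell are dependent. Delannoy and Meel [7] later achieved every tolerance $\varepsilon>0$, with a number of calls that grows as $\varepsilon$ shrinks. Bellare, Goldreich, and Petrank [1] achieve exact uniformity with polynomially many calls per sample.

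A call returns one witness, so the natural target is one call per sample. We show how closely a parallel generator can approach this target without giving up uniformity or independence. We work in the black-box model of [6, 15], which includes UniGen2. When $n\log n\ll N\ll 2^n$, the optimal number of calls per sample with $d$ rounds is

$$1+(1+o(1))\sqrt{2d/e}\;e^{-\sqrt{2d}}\qquad(d\to\infty).$$

Equivalently, as $\alpha\to0$, reaching $1+\alpha$ calls per sample takes $(\frac12+o(1))\ln^2(1/\alpha)$ rounds.

Our first contribution is the algorithm FilterGen, which attains this bound. It enumerates large cells in parallel, in a way that gives the solver no influence on whether an enumeration finishes, and it outputs every witness of each accepted cell. Our second contribution is the matching lower bound. It allows arbitrary constraints and unlimited computation between calls. It applies even to nonuniform generators, provided that they are as likely as a uniform generator to find a bug triggered by a single input.

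## 2 Notation and Preliminaries

Let $F$ be a CNF formula with sampling set $S$, and let $n=|S|\ge1$. We write $R=R_{F\downarrow S}\subseteq\{0,1\}^n$ for the set of witnesses projected onto $S$, and $K=|R|$. We put $x_+=\max(x,0)$ and

$$\delta(x)=\sqrt{2x/e}\;e^{-\sqrt{2x}}.$$

For $A\subseteq\{0,1\}^n$, the call $\mathsf{SAT}(A)$ returns some element of $R\cap A$, or $\bot$ if there is none. It represents one run of a solver on $F\wedge(S\in A)$. A *black-box generator* accesses $F$ only through such calls. In particular, a call contains a single copy of $F$. The generator uses $d$ *rounds* if its calls form $d$ groups, with all sets in a group chosen before any answer in that group is seen.

Our upper bounds allow the solver to choose its witnesses adversarially, using the entire past of the execution. Our sets $A$ are given by circuits, which can be encoded in CNF with auxiliary variables. Our lower bound allows arbitrary sets, and needs only solvers whose answer is a fixed function of $A$.

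For $\nu\ge n$, let $H(r)$ be the family of polynomials of degree less than $r$ over $\mathrm{GF}(2^\nu)$. We identify field elements with the integers $0,\dots,2^\nu-1$ and embed $\{0,1\}^n$ in the field. A random member of $H(r)$ takes independent uniform values at any $r$ distinct points. For a multiple $p\in(0,1)$ of $2^{-\nu}$, let $\mathcal C(r,p)$ be the distribution of the *cell* $\{x: h(x)<p2^\nu\}$, where $h$ is random in $H(r)$. Membership in this cell is $r$-wise independent and has probability $p$.

Choices with efficiently computable real probabilities are made exactly, in expected polynomial time, by comparison with a uniform real number whose bits are drawn on demand.

## 3 Related Work

Jerrum, Valiant, and Vazirani [12] related almost-uniform generation to approximate counting. Bellare, Goldreich, and Petrank [1] obtained exact uniformity with an NP oracle, using highly independent hashing to isolate cells of polynomial size. UniGen [5] and UniGen2 [4] made the cell approach practical with XOR constraints. From UniGen2 we take the division into preprocessing and independent sampling threads, and the idea of drawing many samples from a cell. The UniSamp algorithm of Delannoy and Meel [7] produces a sample with tolerance $\varepsilon$ using $O(\varepsilon^{-1}+\log n\log\varepsilon^{-1})$ SAT calls. We are not aware of an earlier uniform generator for general formulae whose cost per sample approaches one call.

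The query model goes back to Stockmeyer [15]. Chakraborty, Chakraborty, Kumar, and Meel [6] studied the version in which calls return witnesses, and showed that approximate counting needs $\tilde\Omega(\log n)$ calls. Ron and Tsur [14] studied the value of adaptivity for estimating the size of a hidden set. In our setting these results concern preprocessing, not the cost of each further sample.

Our enumeration follows the pattern of multilevel hash tables: hash the remaining items into buckets, remove one item from each nonempty bucket, and repeat. This pattern appears in the work of Broder and Karlin [2] and in the filter hashing of Fotakis, Pagh, Sanders, and Spirakis [10], after which our algorithm is named. Farach-Colton, Krapivin, and Kuszmaul [9] proved that $\Theta(\log^2(1/\alpha))$ is the optimal worst-case expected probe complexity of greedy open addressing at load $1-\alpha$. The squared logarithm is thus familiar from hashing. Our lower bound must cover arbitrary, overlapping, adaptively chosen SAT calls, and we determine the overhead up to a factor $1+o(1)$.

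To remove the bias caused by limited independence, we mix in a rare exponential-time computation, as do Göbel, Liu, Manurangsi, and Pappik [11]. Their reduction computes the output probabilities of the approximate sampler. Doing so by enumerating our hash family would be too slow, so we use a bounded unbiased estimate instead. The estimate comes from the remainder in inclusion–exclusion, a standard tool for limited independence [8]. Our use of Poisson multiplicities to obtain independent samples is also standard.

## 4 A Parallel SAT Sampler

**Parallelization:**
Enumerating a cell of $k$ witnesses with blocking clauses takes $k+1$ sequential calls, of which the last returns nothing. With $d$ rounds, this wastes a fraction of about $1/d$ of the calls.

We instead split the undiscovered witnesses of a large cell into buckets, query all buckets at once, and split again with a fresh hash function. With $\mu$ witnesses per bucket on average, a round discovers a fraction of about $1/\mu$ of them and wastes a fraction of about $e^{-\mu}$ of its calls. The solver decides *which* witnesses are discovered. It cannot affect *how many*, since that is the number of nonempty buckets. If we keep only completely enumerated cells, the solver cannot bias the output.

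**Algorithm:**
Fix a constant $a>1$ and a number of rounds $d$ that is sufficiently large in terms of $a$. Set

$$k=\lceil e^{4\sqrt{2d}}\rceil^{10},\quad \eta=k^{-1/10},\quad \nu=2n+3k,\quad G=3\nu k,\quad t=12Gk^2,\quad \xi=2^{-4\nu}.$$

Here $k$ is the largest number of samples taken from one cell. We have not optimized these parameters.

---
**Algorithm 1** EstimateParameters

1. In parallel for $i=1,\dots,n+1$, call $\mathsf{SAT}$ on $k\lceil\log_2(n+1)\rceil$ independent cells from $\mathcal C(t,2^{-i})$. Let $\hat z_i$ be the fraction of answers equal to $\bot$.
2. If some $\hat z_i\in[0.2,0.65]$, take the first such $i$ and set $\hat K\leftarrow\ln\hat z_i/\ln(1-2^{-i})$, clipped to $[1,2^n]$. Otherwise set $\hat K\leftarrow1$.
3. Return multiples $p,p'$ of $2^{-\nu}$ such that
$$\frac{(1-3\eta)k}{\hat K}\le-\ln(1-p)\le\frac{(1-2\eta)k}{\hat K},\qquad \frac{\eta}{2G\hat K}\le p'\le\frac{\eta}{G\hat K}.$$

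---

EstimateParameters takes one round. It chooses $p$ so that a cell is likely to yield slightly fewer than $k$ samples. A poor estimate may cause failure, but it never affects uniformity.

The next subroutine uses bucket counts $b_1,\dots,b_{d-2}$, which depend only on $a$ and $d$ and are constructed in Lemma 7. Let $s(r)$ be the probability that its loop discovers all witnesses of a cell containing $r\le k$ of them. Lemma 5 shows that $s(r)$ is well defined and efficiently computable. Put $s=\min_{0\le r\le k}s(r)$.

---
**Algorithm 2** Enumerate$(C)$

1. $Y\leftarrow\emptyset$.
2. For $j=1,\dots,d-2$:
   - Draw a fresh $g$ from $H(k)$.
   - In parallel for $0\le i<b_j$, call $\mathsf{SAT}(\{x\in C\setminus Y: g(x)\equiv i \pmod{b_j}\})$.
   - Add the returned witnesses to $Y$.
3. If $\mathsf{SAT}(C\setminus Y)\ne\bot$ or $|Y|>k$, return $\bot$.
4. Return $Y$ with probability $s/s(|Y|)$, and $\bot$ otherwise.

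---
**Algorithm 3** GenerateSamples$(p,p')$

1. With probability $\xi$, set $T\leftarrow$ Repair$(p,p')$ and go to line 4.
2. Independently draw $C$ from $\mathcal C(t+k,p)$ and $C'_1,\dots,C'_G$ from $\mathcal C(2,p')$.
3. Set $T\leftarrow$ Enumerate$(C)$. During its first round, also call $\mathsf{SAT}(C'_1\cup\dots\cup C'_G)$. If that call returns a witness, replace $T$ by $\bot$.
4. If $T=\bot$, return the empty list.
5. Put $\lambda=-\ln(1-p)$. For each $y\in T$, independently draw $m_y$ from the Poisson distribution of mean $\lambda$, conditioned on being positive.
6. If $\sum_y m_y>k$, return the empty list. Otherwise return $m_y$ copies of each $y\in T$, in uniformly random order.

---

If membership in $C$ were fully independent, lines 5–6 would turn $C\cap R$ into independent uniform samples. Limited independence introduces a small bias, which Repair cancels by supplying the missing probability of each set $T$. The extra call on line 3 is the *guard*. When $p$ is far too large, the guard makes line 3 succeed so rarely that Repair can compensate in that case too.

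Let $W=2^{(n+1)k}$. Label each subset of $\{0,1\}^n$ of size at most $k$ by listing its elements in increasing order, each preceded by the bit 1, and padding with zeros to $(n+1)k$ bits.

---
**Algorithm 4** Repair$(p,p')$

1. Learn $R$ in one round by calling $\mathsf{SAT}(\{x\})$ for every $x\in\{0,1\}^n$.
2. Draw a uniform string of $(n+1)k$ bits. If it is not the label of a set $T\subseteq R$, return $\bot$.
3. Draw the random variable $Z(T)\in[0,\xi/W]$ of Lemma 2.
4. Return $T$ with probability $(1-\xi)sWZ(T)/\xi$, and $\bot$ otherwise.

---

**Parallelization of FilterGen:**
To generate $N\ge1$ samples, FilterGen calls EstimateParameters once. It then runs

$$J=\left\lceil \frac{N}{(1-5\eta)(1-\sqrt\eta)\,k}\right\rceil$$

invocations of GenerateSamples side by side, with independent randomness, and concatenates their lists in a fixed order. It returns the first $N$ entries, or $\bot$ if there are fewer. The invocations do not communicate. On $P$ cores, an execution with $Q$ calls needs at most $Q/P+d$ successive solver runs.

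## 5 Analysis

We state the guarantees here and prove them in the Appendix. In Theorems 1–3, the constant $a>1$ is arbitrary and $d\ge d_0(a)$. These theorems hold for every $F$, $S$, $N$, and solver. We begin with the failure probability.

**Theorem 1.** *If $R\neq\emptyset$, then FilterGen returns $\bot$ with probability at most $\delta(d)^2$.*

Next we show that the samples are exactly uniform and independent, even when they come from the same cell.

**Theorem 2.** *FilterGen outputs only elements of $R$. If $R\ne\emptyset$, then conditioned on not returning $\bot$, its output is uniformly distributed on $R^N$. In particular, if a fraction $f$ of the witnesses trigger a bug, a successful run misses the bug with probability exactly $(1-f)^N$.*

Our main upper bound concerns the cost of these samples.

**Theorem 3.** *FilterGen uses $d$ rounds, including preprocessing. Its expected number of SAT calls is at most*

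$$(1+a\,\delta(d))\,N+e^{O(\sqrt d)}\,n\log(2n).$$

*Each queried set has a circuit of size $\mathrm{poly}(n,e^{\sqrt d})$. The expected time spent outside the solver is $N\cdot\mathrm{poly}(n,e^{\sqrt d})$.*

For large $d$ and $N\ll2^n$, no black-box generator can replace $a$ by a constant below 1.

**Theorem 4.** *For every $0<a<1$ there is a $d_0$ such that the following holds for all $d\ge d_0$, all $n,N\ge1$, and all $\rho\in(0,1]$. Consider a $d$-round black-box generator. Suppose that for every $R\subseteq\{0,1\}^n$ and every solver whose answer is a fixed function of the queried set,*

1. *it outputs only elements of $R$;*
2. *it makes at most $Q$ calls in expectation; and*
3. *each $y\in R$ appears in its output with probability at least $\rho N/(|R|+N-1)$.*

*Then*

$$Q\ge\rho N\,(1+a\,\delta(d))\left(1-2\sqrt{N/2^n}\right).$$

For $x\in[0,1]$ we have $1-(1-x)^N\ge Nx/(1+(N-1)x)$. Condition 3 therefore holds for every generator that succeeds with probability at least $\rho$ and then returns $N$ independent uniform samples. For independent samples with tolerance $\varepsilon$, it holds with $\rho/(1+\varepsilon)$ in place of $\rho$.

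**Corollary 5.** *Let $q_d(n,N)$ be the infimum of the worst-case expected number of calls, over $d$-round black-box generators with the guarantees of Theorems 1 and 2. Suppose that $N=N(n)$ satisfies $N/(n\log n)\to\infty$ and $N/2^n\to0$. Then the lower and upper limits of $q_d(n,N)/N$ as $n\to\infty$ are both*

$$1+(1+o(1))\,\delta(d)\qquad(d\to\infty).$$

## 6 Evaluation

We have not implemented FilterGen, so we compare proven bounds. The entries for UniGen2 come from Theorems 2–5 of [4]. The last two rows are relative to an ideal generator that makes one call per sample. For UniGen2 they require $f<0.8$ and $\hat\nu=0.51\,\mathrm{loThresh}\,(1+\varepsilon)f<1$, where loThresh and hiThresh are its cell-size thresholds. Costs independent of $N$ are omitted.

| | UniGen2 | FilterGen ($d\ge d_0(a)$) |
|---|---|---|
| uniformity | tolerance $\varepsilon>6.84$ | exact |
| samples from one cell | dependent | independent |
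| expected calls per sample | at most 40 | at most $1+a\delta(d)$ |
| relative number of samples to find a bug | $\frac{1+\hat\nu}{1-\hat\nu}(1+\varepsilon)$ | 1 |
| relative number of calls to find a bug | $\frac{3\,\mathrm{hiThresh}}{0.62\,\mathrm{loThresh}}\cdot\frac{1+\hat\nu}{1-\hat\nu}(1+\varepsilon)$ | $1+a\delta(d)$ |

With the parameters used in the experiments of [4], the bound for UniGen2 in the last row exceeds 470.

The table does not predict running times. Our parameter $k$ is very large, we have not computed $d_0(a)$, and current solvers handle XOR constraints much better than high-degree polynomials. The lower bound does apply to black-box generators based on XOR constraints. It does not cover algorithms that inspect $F$ or place several copies of $F$ in one call.

## 7 Conclusion

In the black-box model, exact uniformity and independence can be had for barely more than one SAT call per sample. When many samples are drawn, but far fewer than $2^n$, the optimal overhead with $d$ rounds is asymptotic to $\sqrt{2d/e}\,e^{-\sqrt{2d}}$. It remains open whether conjunctions of XOR constraints and blocking clauses suffice for this trade-off, and what the optimal cost is for small $d$.

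# APPENDIX

## A Detailed Proofs

Section A.1 derives Theorems 1–3 and Corollary 5 from lemmas about the subroutines, which are proved in Sections A.2–A.4. Section A.5 proves Theorem 4.

Throughout, $a_1$ is a fixed rational number strictly between $1$ and $a$, and $c_j=a_1\delta(j)$. Thus $a_1>1$ for the upper bound and $a_1<1$ for the lower bound. We assume that $d$, and hence $k$, is sufficiently large in terms of $a$. Note that $d=O(\log^2k)$ and $\sqrt\eta\le e^{-2\sqrt{2d}}=o(\delta(d)^2)$.

Both bounds use the following expansion. Put $u=\sqrt{2j}$. Since $\sqrt{2j+2}=u+u^{-1}+O(u^{-3})$, we have $c_{j+1}/c_j=1-u^{-1}+\frac32u^{-2}+O(u^{-3})$. Therefore

$$c_j=a_1ue^{-u-1/2},\qquad c_j-c_{j+1}=\frac{c_j}{u+3/2+O(1/u)}.\tag{1}$$

Call $(p,p')$ *admissible* if both numbers are multiples of $2^{-\nu}$ in $(0,1)$ and $p\le2Gk^2p'$. With $\lambda=-\ln(1-p)$, call an admissible pair *accurate* if

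$$(1-4\eta)k\le\lambda K\le(1-\eta)k\quad\text{and}\quad GKp'\le2\eta.$$

### A.1 Analysis of FilterGen

*Proof of Theorem 1.* By Lemma 8, the parameters are accurate except with probability $\eta$. Given accurate parameters, Lemma 4 shows that an invocation returns fewer than $(1-5\eta)k$ samples with probability at most $5\eta$. By Markov's inequality, the fraction of such invocations exceeds $\sqrt\eta$ with probability at most $5\sqrt\eta$. Otherwise there are at least $(1-\sqrt\eta)J(1-5\eta)k\ge N$ samples. The failure probability is thus at most $6\sqrt\eta\le\delta(d)^2$. ∎

*Proof of Theorem 2.* Every set $T$ used by GenerateSamples lies in $R$. Condition on the preprocessing, whose result is always admissible by Lemma 8. By Lemma 3, the $J$ lists are independent, and a list of length $M$ is uniform on $R^M$. Given all the lengths, the concatenation therefore consists of independent uniform elements of $R$. Success depends only on these lengths. ∎

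*Proof of Theorem 3.* Preprocessing takes one round and $k(n+1)\lceil\log_2(n+1)\rceil$ calls. GenerateSamples takes at most $d-1$ rounds. By Lemma 7, its expected number of calls is at most

$$\sum_jb_j+2+\xi2^n\le\bigl(1+(a_1+o(1))\delta(d)\bigr)k.$$

Multiply by $J\le(1+O(\sqrt\eta))N/k+1$. Since $a_1<a$ and $\sqrt\eta=o(\delta(d))$, the claimed bound follows.

A queried set is described by $\mathrm{poly}(n,k)$ polynomials of degree $\mathrm{poly}(n,k)$ and at most $\sum_jb_j\le2k$ excluded points. By Lemmas 5 and 7, the numbers $s(r)$ and $b_j$ can be computed in time $\mathrm{poly}(n,k)$. Line 5 of GenerateSamples needs only $\min(m_y,k+1)$, whose distribution is efficiently computable. By Lemma 2, Repair takes expected time $2^{3\nu}\mathrm{poly}(n,k)$, and it runs with probability $2^{-4\nu}$. All other steps take expected time $\mathrm{poly}(n,k)$ per invocation. Finally, $k=e^{O(\sqrt d)}$. ∎

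*Proof of Corollary 5.* Apply Theorems 1–3 with $a>1$, and Theorem 4 with $a<1$ and $\rho=1-\delta(d)^2$. Let $n\to\infty$ with $d$ fixed. Both constants can be taken arbitrarily close to 1 when $d$ is large. ∎

### A.2 Analysis of GenerateSamples

For the even integer $t$, a probability $p$, and an integer $L\ge0$, define

$$P_L=\sum_{j=0}^t(-1)^j\binom Ljp^j,\qquad E_L=\binom Ltp^t.$$

If $Lp\le t/6$, then $E_L\le(eLp/t)^t\le2^{-t}$.

**Lemma 1.** *Let $X$ be a sum of $L$ indicators, each of mean $p$.*

1. *If they are pairwise independent, then $\Pr[X=0]\le1/(1+Lp)$.*
2. *If they are $t$-wise independent, then*
$$\Pr[X=0]=P_L-E_L\cdot\mathsf E[1-t/X^*].$$
*Here $X^*$ is obtained by choosing a uniform set $V$ of $t$ indicators and drawing $X$ conditioned on all of them being 1. The last term is zero if $L<t$. In particular, both $\Pr[X=0]$ and $(1-p)^L$ lie in $[P_L-E_L,P_L]$.*

*Proof.* We may assume $L\ge1$. Cauchy–Schwarz gives $\Pr[X>0]\ge(\mathsf EX)^2/\mathsf E[X^2]\ge Lp/(1+Lp)$, which is part 1.

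For part 2, the sum $\sum_{j\le t}(-1)^j\binom Xj$ has expectation $P_L$. It equals 1 when $X=0$, and it equals $\binom{X-1}t=\binom Xt(1-t/X)$ when $X\ge1$. Write $\binom Xt$ as the number of sets $V$ whose indicators are all 1. Each such event has probability $p^t$, so taking expectations gives the identity. We have $0\le1-t/X^*\le1$, and the identity also applies to fully independent indicators. This gives the last statement. ∎

Fix admissible parameters. Let $\gamma$ be the probability that the guard returns $\bot$. For $T\subseteq R$ with $r=|T|\le k$, and $C$ drawn from $\mathcal C(t+k,p)$, put

$$D(T)=\Pr[C\cap R=T\mid T\subseteq C].$$

Then $\Pr[C\cap R=T]=p^rD(T)$.

**Lemma 2.** *There is a number $D_0\ge(1-p)^K$, independent of $T$, with the following property. Given $R$ and $T$, one can generate in expected time $2^{3\nu}\mathrm{poly}(n,k)$ a random variable $Z(T)\in[0,\xi/W]$ with*

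$$\mathsf E Z(T)=\gamma p^r\bigl(D_0(1-p)^{-r}-D(T)\bigr).$$

*Proof.* Put $\zeta=2^{-G}$. We have $1\le(1-p)^{-r}\le2^{\nu k}$. Since $G=3\nu k\ge1+\nu k+4\nu+(n+1)k$, we also have $2\zeta2^{\nu k}\le\xi/W$. It suffices to keep $Z(T)$ in $[0,2\zeta2^{\nu k}]$.

*Case 1: $Kp'\ge1$.* By Lemma 1, each $C'_i$ misses $R$ with probability at most $1/2$, so $\gamma\le\zeta$. Take $D_0=1$. Draw $C$ conditioned on $T\subseteq C$, and set

$$Z(T)=\gamma p^r\bigl((1-p)^{-r}-\mathbf 1[C\cap R=T]\bigr).$$

This has the required mean and range.

*Case 2: $Kp'<1$.* Admissibility gives $Kp<2Gk^2=t/6$. With $L=K-r$, it follows that $E_L\le2^{-t}\le\zeta$. Take $D_0=(1-p)^K+\zeta$.

If $L\ge t$, choose a uniform $t$-subset $V$ of $R\setminus T$, draw $C$ conditioned on $T\cup V\subseteq C$, and let $X^*=|C\cap(R\setminus T)|$. Set

$$Z(T)=\gamma p^r\Bigl(D_0(1-p)^{-r}-P_L+E_L(1-t/X^*)\Bigr),$$

omitting the last term if $L<t$. Given $T\subseteq C$, membership of the points of $R\setminus T$ is $t$-wise independent with probability $p$. Lemma 1 therefore gives the required mean. It also gives

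$$D_0(1-p)^{-r}-P_L=\bigl((1-p)^L-P_L\bigr)+\zeta(1-p)^{-r}\in[\zeta-E_L,\ \zeta2^{\nu k}].$$

As $E_L\le\zeta$, the range is as required.

For the running time, knowledge of $R$ tells us which case holds. We compute $\gamma$ exactly by testing all $2^{2\nu}$ members of $H(2)$ on $R$ and taking a $G$th power. To draw a conditioned cell, we choose the at most $t+k$ constrained hash values uniformly below $p2^\nu$, and then choose a uniform interpolating polynomial. All numbers involved are rationals with $(K+1)\mathrm{poly}(n,k)$ bits, and $K^2\le2^\nu$. ∎

**Lemma 3.** *Let the parameters be admissible, and put $c=(1-\xi)s\gamma D_0$. For $1\le M\le k$, GenerateSamples returns each list in $R^M$ with probability $c\lambda^M/M!$. Parallel invocations return independent lists. Both statements hold for every solver.*

*Proof.* Let $T\subseteq R$ have size $r\le k$. The guard is independent of $C$. By Lemma 5, lines 2–3 produce $T$ with probability $(1-\xi)s\gamma p^rD(T)$. Line 1 produces $T$ with probability

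$$\xi\cdot\frac1W\cdot\frac{(1-\xi)sW\,\mathsf EZ(T)}{\xi}=(1-\xi)s\,\mathsf EZ(T).$$

By Lemma 2, these add up to $c\,(p/(1-p))^r=c\,(e^\lambda-1)^r$.

Now fix a list of length $M\le k$, with support $T$ and multiplicities $m_y$. Line 5 chooses these multiplicities with probability $\prod_{y\in T}\lambda^{m_y}/(m_y!\,(e^\lambda-1))$. Line 6 chooses the given order with probability $\prod_ym_y!/M!$. The product of the three probabilities is $c\lambda^M/M!$.

The solver cannot affect Repair, nor whether the guard returns $\bot$. By Lemma 5, the results of Enumerate are independent given the cells, and the law of each depends only on its own cell. All other random choices are independent across invocations. ∎

**Lemma 4.** *For accurate parameters, GenerateSamples returns at least $(1-5\eta)k$ samples with probability at least $1-5\eta$.*

*Proof.* We have $D_0\ge(1-p)^K=e^{-\lambda K}$. By Lemma 3, each length $1\le M\le k$ has probability at least

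$$(1-\xi)s\gamma\cdot e^{-\lambda K}(\lambda K)^M/M!.$$

By Chebyshev's inequality, a Poisson variable of mean $\lambda K\le k$ is within $\eta k$ of its mean except with probability $1/(\eta^2k)\le\eta$. It then lies in $[(1-5\eta)k,k]$. Finally, $\xi\le\eta$, Lemma 7 gives $s\ge1-\eta$, and a union bound gives $\gamma\ge1-GKp'\ge1-2\eta$. ∎

### A.3 Analysis of Enumerate

**Lemma 5.** *For $r\le k$, the probability $s(r)$ is the same for every solver and every cell with $r$ witnesses, and it can be computed in time $\mathrm{poly}(n,k)$. If $|C\cap R|\le k$, then Enumerate$(C)$ returns $C\cap R$ with probability $s$, and $\bot$ otherwise. If $|C\cap R|>k$, it returns $\bot$. Given their cells, parallel invocations have independent results.*

*Proof.* Line 3 is passed exactly when $Y=C\cap R$ and $|Y|\le k$. So assume $|C\cap R|\le k$, and let $r_j$ be the number of undiscovered witnesses after iteration $j$.

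Condition on everything before iteration $j$. The fresh function $g$ assigns independent, identically distributed buckets to the $r_{j-1}\le k$ remaining witnesses. Each nonempty bucket yields exactly one new witness. Hence $r_j$ equals $r_{j-1}$ minus the number of nonempty buckets, and its conditional law depends only on $j$ and $r_{j-1}$. Thus $(r_j)$ is a Markov chain whose transitions do not depend on the solver, and $s(r)=\Pr[r_{d-2}=0\mid r_0=r]$. Line 4 changes the success probability to $s$.

Parallel invocations draw independent functions $g$ in each round. Their joint transition probabilities are therefore products, and their chains are independent.

Let $\pi_i$ be the probability of bucket $i$ in a given iteration. The probability that $r$ items occupy exactly $m$ buckets is $r!$ times the coefficient of $y^mx^r$ in $\prod_i(1+y(e^{\pi_ix}-1))$. Truncated polynomial multiplication computes all transitions exactly, and hence all $s(r)$, in time $\mathrm{poly}(n,k)$. ∎

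We choose the bucket counts by first solving a continuous problem. For $\beta>0$ and $x\ge0$, define

$$\Psi_\beta(x)=x-\beta(1-e^{-x/\beta}).$$

This function is nondecreasing and 1-Lipschitz in $x$, and nonincreasing in $\beta$. It satisfies $0\le\Psi_\beta(x)\le x^2/(2\beta)$, and $\Psi_{v\beta}(vx)=v\Psi_\beta(x)$ for $v>0$.

A *plan* is a sequence of positive numbers $\beta_1,\dots,\beta_m$. Its *cost* is $\sum_j\beta_j$. Its *residue* is $x_m$, where $x_0=1$ and $x_j=\Psi_{\beta_j}(x_{j-1})$.

**Lemma 6.** *There is an explicit plan of length $d-5$ with residue at most $1/k$ and cost at most $1+(a_1+o(1))\delta(d)$.*

*Proof.* We build the plan from its end. Start with $\beta_j=2^{2-j}$ for $1\le j\le\ell$, where $\ell=\lceil\log_2\log_2k\rceil=O(\log d)$. The cost is below 4. The ratios $v_j=x_{j-1}/2^{2-j}$ satisfy $v_1=1/2$ and $v_{j+1}\le v_j^2$. Hence $x_\ell\le v_{\ell+1}\le2^{-2^\ell}\le1/k$.

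For $\mu>0$, put $\phi=\Psi_{1/\mu}(1)=1-(1-e^{-\mu})/\mu\in(0,1)$. To *extend a plan with load $\mu$*, multiply its entries by $\phi$ and put $1/\mu$ in front. By homogeneity, this multiplies the residue by $\phi$. It changes the cost from $\Gamma$ to $1/\mu+\phi\Gamma$.

Suppose that $\Gamma\le1+c_j$. Put $u=\sqrt{2j}$ and choose $\mu=u+\frac12-\ln a_1$, so that $e^{-\mu}=c_j/u$. The new cost is at most

$$1+c_j-\frac{c_j-(1+c_j)e^{-\mu}}{\mu}=1+c_j-\frac{c_j}{u+3/2-\ln a_1+O(1/u)}.$$

Since $\ln a_1>0$, comparison with (1) shows that this is at most $1+c_{j+1}$ for all $j\ge j_0$, where $j_0$ depends only on $a_1$.

It remains to reach cost $1+c_{j_0}$. For fixed $\mu$, the map $\Gamma\mapsto1/\mu+\phi\Gamma$ is an increasing contraction with fixed point $1/(1-e^{-\mu})$. Choose an integer $\mu$ for which this point is below $1+c_{j_0}$. A number of extensions depending only on $a_1$ then reduces the cost from below 4 to at most $1+c_{j_0}$.

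Now use the loads of the preceding step for $j=j_0,j_0+1,\dots$ until the length is $d-5$. The final cost is at most $1+c_j$ with $j=d-O(\log d)$. For such $j$ we have $\delta(j)/\delta(d)\to1$. ∎

**Lemma 7.** *In time $\mathrm{poly}(k)$, one can compute positive integers $b_1,\dots,b_{d-2}$ with*

$$\sum_jb_j\le\bigl(1+(a_1+o(1))\delta(d)\bigr)k\quad\text{and}\quad s\ge1-\eta.$$

*Proof.* Take the plan of Lemma 6. For $j\le d-5$, choose an integer $b_j\in[k\beta_j,k\beta_j+2]$, which requires only a numerical approximation of $\beta_j$. Let the last three counts be $k^{0.9}$. Their sum exceeds $k$ times the cost of the plan by at most $2d+3k^{0.9}=o(\delta(d)k)$.

To bound $s$, start the chain of Lemma 5 at any $r_0\le k$, and suppose first that buckets are exactly uniform. For $j\le d-5$,

$$\mathsf E[r_j\mid r_{j-1}=r]=r-b_j\bigl(1-(1-1/b_j)^r\bigr)\le\Psi_{b_j}(r)\le\Psi_{k\beta_j}(r).$$

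We use McDiarmid's inequality [13]: if changing one of $r$ independent variables changes a function by at most 1, then the function exceeds its mean by $v$ with probability at most $e^{-2v^2/r}$. Moving one item changes $r_j$ by at most 1. So $r_j$ exceeds its conditional mean by $\sqrt k\ln k$ with probability at most $1/k$.

Outside an event of probability $d/k$, monotonicity and the Lipschitz property give $r_j\le kx_j+j\sqrt k\ln k$ by induction. In particular,

$$r_{d-5}\le1+d\sqrt k\ln k\le k^{0.6}.$$

Assume this bound. In each of the last three iterations, $r_j$ is at most the number of pairs sharing a bucket. Hence

$$\mathsf E[r_j\mid r_{j-1}]\le r_{j-1}^2/(2k^{0.9})\le k^{-0.3}r_{j-1}.$$

By Markov's inequality, $r_{d-2}>0$ with probability at most $k^{-0.3}$.

The actual bucket distribution is within $b_j2^{-\nu}$ of uniform in total variation. Over the whole loop, this changes probabilities by at most $2k^22^{-\nu}$. Therefore $1-s\le d/k+k^{-0.3}+2k^22^{-\nu}\le\eta$. ∎

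### A.4 Analysis of EstimateParameters

**Lemma 8.** *EstimateParameters always returns an admissible pair. If $R\ne\emptyset$, the pair is accurate with probability at least $1-\eta$.*

*Proof.* Since $1\le\hat K\le2^n$, the intervals allowed for $p$ and $p'$ have lengths at least $2^{-n}e^{-k}$ and $\eta2^{-n}/(2G)$. Both exceed $4\cdot2^{-\nu}$, so suitable multiples of $2^{-\nu}$ exist and can be found by numerical approximation. Moreover, $p\le\lambda\le k/\hat K\le2Gkp'/\eta\le2Gk^2p'$. This proves admissibility.

Let $K\ge1$ and $z_i=(1-2^{-i})^K$. We claim that $|\mathsf E\hat z_i-z_i|\le6/t\le\eta/30$. If $K2^{-i}\le t/6$, this follows from part 2 of Lemma 1. Otherwise part 1 places both numbers in $[0,6/t]$. By the inequality of [13] and a union bound, all $i$ satisfy $|\hat z_i-z_i|\le\eta/15$, except with probability

$$2(n+1)\exp\bigl(-k\lceil\log_2(n+1)\rceil\eta^2/450\bigr)\le\eta.$$

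Assume that they do.

Put $y_i=-\ln z_i$. Then $y_1\ge\ln2\ge y_{n+1}$. Also $y_{i+1}\ge y_i/3$, because $x\le-\ln(1-x)\le3x/2$ on $[0,1/2]$. The first $i$ with $y_i\le3/2$ therefore has $y_i\ge1/2$. For this $i$ we have $z_i\in[0.22,0.61]$, so line 2 finds an index.

At the index it uses, $z_i\in[0.18,0.67]$ and thus $y_i\ge0.4$. Clipping cannot increase the error, so

$$\frac{|\hat K-K|}K\le\frac{|\ln\hat z_i-\ln z_i|}{y_i}\le\frac{\eta}{15\cdot0.18\cdot0.4}\le\eta.$$

Accuracy follows from $\frac{1-3\eta}{1+\eta}\ge1-4\eta$, from $\frac{1-2\eta}{1-\eta}\le1-\eta$, and from $\frac\eta{1-\eta}\le2\eta$. ∎

### A.5 The Lower Bound

We use a solver that withholds one witness whenever it has another answer. To find that witness, a generator must query a set containing no other witness. We bound how much of the space such calls can cover.

In this section $\lambda>0$ is a free parameter. Independently place a Poisson number of *tokens*, of mean $\lambda$, at each point of $\{0,1\}^n$. Let $R_0$ be the set of occupied points. For every set $A$, give each token in $A$ an independent uniform *$A$-priority* in $[0,1]$.

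The solver $\mathcal O$ answers $A$ with the location of the token of least $A$-priority, or with $\bot$ if $A$ has no token. Once the tokens and priorities are fixed, it is a valid solver for $R_0$ whose answer is a function of $A$. In a run against $\mathcal O$, call a point *cleared* if it belongs to a queried set with answer $\bot$. Let $U$ be the set of cleared points.

*Proof of Theorem 4.* Take $\lambda=\sqrt{N/2^n}$ and run the generator against $\mathcal O$. Condition 2 and Lemma 10 below give

$$Q\ge(1+a\delta(d))\,\lambda\,\mathsf E|U|.\tag{2}$$

Choose an independent uniform point $z$. Let $\mathcal O_z$ answer as $\mathcal O$ does, except that it returns $z$ when $A$ contains $z$ and has no token. This is a valid solver for $R_0\cup\{z\}$. Run the generator a second time, with the same coins, against $\mathcal O_z$.

If $z\notin U$, the two runs coincide. If in addition $z\notin R_0$, condition 1 for the first run shows that $z$ is not output. Since $z$ is independent of the first run,

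$$\Pr[z\notin R_0\text{ and the second run outputs }z]\le\mathsf E|U|/2^n.$$

The event $z\notin R_0$ has probability $e^{-\lambda}$, and given this event, $\mathsf E|R_0|\le\lambda2^n$. For fixed tokens, priorities, and $z\notin R_0$, condition 3 says that $z$ is output with probability at least $\rho N/(|R_0|+N)$. By Jensen's inequality, the left side above is at least $\rho e^{-\lambda}N/(\lambda2^n+N)$. As $N=\lambda^22^n$, we obtain

$$\lambda\,\mathsf E|U|\ge\rho N\frac{e^{-\lambda}}{1+\lambda}\ge\rho N(1-2\lambda).$$

Substituting into (2) completes the proof. ∎

The next inequality lets us treat overlapping calls in the same round separately.

**Lemma 9.** *Let $0<\theta\le1/3$, $\kappa=\sqrt{\theta/3}$, and $\omega(v)=v-\min(\theta,\kappa v)$. Then $\omega$ is nonnegative and nondecreasing on $[0,1]$, and for all $\tau_1,\dots,\tau_m\in[0,1]$,*

$$\Bigl(1-\prod_i(1-\tau_i)-\theta\Bigr)_+\le\sum_i\omega(\tau_i).$$

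*Proof.* The first statement follows from $\omega(v)=\max(v-\theta,(1-\kappa)v)$. For the second, assume $m\ge1$ and $\tau_1\ge\dots\ge\tau_m$. Put $\sigma_i=1-\prod_{h\le i}(1-\tau_h)$. Then $\sigma_i-\sigma_{i-1}=\tau_i(1-\sigma_{i-1})$, so $\sum_i\tau_i-\sigma_m=\sum_i\tau_i\sigma_{i-1}$. It therefore suffices to prove

$$\sum_i\min(\theta,\kappa\tau_i)\le\theta+\sum_i\tau_i\sigma_{i-1}.$$

Let $l\in\{1,\dots,m\}$ be the largest index with $\sigma_{l-1}<\kappa$. For $i>l$ we have $\kappa\tau_i\le\tau_i\sigma_{i-1}$. It remains to show that the terms with $i\le l$ on the left sum to at most $\theta$.

This is clear if $l=1$. Otherwise $\tau_l\le\tau_1\le\sigma_{l-1}<\kappa$ and $(1-\kappa)\sum_{i<l}\tau_i\le\sigma_{l-1}<\kappa$. Since $\kappa\le1/3$, these give $\kappa\sum_{i\le l}\tau_i\le3\kappa^2=\theta$. ∎

**Lemma 10.** *Let $0<a<1$, and let $d$ be sufficiently large in terms of $a$. For all $n$ and $\lambda$, every $d$-round algorithm run against $\mathcal O$ makes at least $(1+a\delta(d))\lambda\,\mathsf E|U|$ calls in expectation.*

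*Proof.* Fix the coins of the algorithm. We may assume that it never queries the same set twice, since the answer would be the same.

*What the calls reveal.* For the analysis, process the calls of each round in a fixed order. A token becomes *seen* when it first has the least priority in a call, and tokens are unlabelled until then. For a call on $A$, let $\tau_A$ be the least $A$-priority, with $\tau_A=1$ if $A$ has no token. We add to the history the value $\tau_A$, the location of the winning token, and the $A$-priorities of previously seen tokens. Define

$$w(x)=\prod_{A\ni x}(1-\tau_A),$$

where the product is over the calls processed so far.

We claim that, given the history, the numbers of unseen tokens at the points $x$ are independent Poisson variables with means $\lambda w(x)$. This holds initially. At a new call, the $A$-priorities are fresh. The unseen tokens in $A$, with these priorities, thus form a Poisson process on $A\times[0,1]$ with rate $\lambda w(x)$ at $x$.

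Fix the priorities of the seen tokens, and scan upward from priority 0 until a token is met or level 1 is reached. The stopping level is $\tau_A$. By the strong Markov property of Poisson processes (see, e.g., [3]), the part above this level is again a Poisson process with the same rates, independently of what was observed. The remaining unseen tokens at $x\in A$ therefore have mean $\lambda w(x)(1-\tau_A)$. Points outside $A$ are unaffected, and the unrevealed $A$-priorities are never used again. This proves the claim.

*The potential.* Let $j_0$ be a sufficiently large constant depending only on $a_1$, and put $\Lambda=1+c_{j_0+d}$. When $i$ rounds remain, define

$$\Phi_i=\lambda\sum_x\bigl(\Lambda-(1+c_{j_0+i})\,w(x)\bigr)_+.$$

Initially $w\equiv1$, so $\Phi_d=0$. Cleared points have $w(x)=0$, so $\Phi_0\ge\Lambda\lambda|U|$. We show that a round with $q$ calls increases the potential by at most $q$ in conditional expectation.

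Consider the round from $\Phi_{i+1}$ to $\Phi_i$, and condition on the history at its start. This fixes the weights $w$ and the sets $A_1,\dots,A_q$. Put

$$j=j_0+i,\qquad u=\sqrt{2j},\qquad\theta=\frac{c_j-c_{j+1}}{1+c_j}.$$

For large $j_0$ we have $0<\theta\le1/3$. Take $\kappa$ and $\omega$ as in Lemma 9.

The round multiplies $w(x)$ by $1-\sigma(x)$, where $\sigma(x)=1-\prod_{h:\,x\in A_h}(1-\tau_{A_h})$. Using $y_+-y'_+\le(y-y')_+$ and then Lemma 9, we get

$$\Phi_i-\Phi_{i+1}\le(1+c_j)\,\lambda\sum_xw(x)(\sigma(x)-\theta)_+\le(1+c_j)\sum_{h=1}^q\mu_h\,\omega(\tau_{A_h}),\tag{3}$$

where $\mu_h=\lambda\sum_{x\in A_h}w(x)$.

*The contribution of one call.* Fix $h$ and write $\mu=\mu_h$. Let $\tau'$ be the least $A_h$-priority among tokens unseen at the start of the round, or 1 if there is none. Then $\tau_{A_h}\le\tau'$, and the claim gives $\Pr[\tau'>v]=e^{-\mu v}$ for $0\le v<1$. Since $\omega$ is nondecreasing and $\theta/\kappa=3\kappa\le1$, integration gives

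$$\mu\,\mathsf E\,\omega(\tau_{A_h})\le\mu\,\mathsf E\tau'-\kappa\mu\,\mathsf E\min(3\kappa,\tau')=1-\mathrm{loss}(\mu),$$

where

$$\mathrm{loss}(\mu)=e^{-\mu}+\kappa(1-e^{-3\kappa\mu}).$$

We show that $\mathrm{loss}(\mu)\ge c_j$ for all $\mu\ge0$. Put $\theta'=\theta(1-3\kappa u)$. Both $c_j$ and $\kappa$ are exponentially small in $u$. So (1) gives, as $j\to\infty$,

$$\theta'=\frac{c_j}{u+3/2+o(1)},\qquad\ln\frac1{\theta'}=u+\frac12-\ln a_1+o(1).$$

For $\mu\le2u$, the inequality $1-e^{-y}\ge y(1-y/2)$ gives $\kappa(1-e^{-3\kappa\mu})\ge\theta'\mu$. Minimizing $e^{-\mu}+\theta'\mu$ over all real $\mu$ yields

$$\mathrm{loss}(\mu)\ge\theta'\Bigl(1+\ln\frac1{\theta'}\Bigr)=c_j\,\frac{u+3/2-\ln a_1+o(1)}{u+3/2+o(1)}.$$

This is at least $c_j$ when $j_0$ is large, because $\ln a_1<0$. For $\mu>2u$, the second term of the loss is at least its value at $2u$. Hence $\mathrm{loss}(\mu)\ge2u\theta'\ge c_j$ in this case too.

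Each call therefore contributes at most $(1+c_j)(1-c_j)\le1$ to the expectation of (3). Summing over the rounds shows that the expected number of calls is at least

$$\mathsf E\Phi_0\ge\bigl(1+a_1\delta(j_0+d)\bigr)\,\lambda\,\mathsf E|U|.$$

Finally, $a_1>a$ and $\delta(j_0+d)/\delta(d)\to1$. Averaging over the coins proves the lemma. ∎
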